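# On Reconstructing Local Problems from the Messages of Coordinated Primal-Dual Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

Abstract— **In coordinated primal-dual interior-point (PDIP) methods, each agent keeps its cost and constraints and reports a reduced Hessian and gradient. This paper asks how much of the local problem stays hidden, and whether privately chosen complementarity perturbations help to hide it. We consider any convex linear or quadratic agent, under standard rank assumptions, that has no subproblem detached from its outputs. For almost every starting point, the messages determine its entire problem up to a change of coordinates and the order and scaling of the constraints. One scalar output is enough. With exact messages and restarts, the central agent finds the problem from polynomially many runs of three Newton steps, whatever deterministic perturbation rule is used. For a known semialgebraic rule, the exact messages of one run with slightly randomized steps identify the problem within $O(N^2)$ steps, where $N$ is the number of local constraints. For rational data, a central agent that chooses its directions and step-sizes freely needs one run of three steps, polynomially many bits of precision and polynomial time, even against secret random perturbations of bounded size. The proofs read the sensitivities of the individual slacks from winding numbers of the reduced Hessian.**

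## I. Introduction

Consider the coupled quadratic program

$$\begin{aligned}
\min_{x^i,y^i}\quad & \sum_{i=1}^m \tfrac12 (x^i)^TQ^ix^i+(c^i)^Tx^i\\
\text{s. t.}\quad & A^ix^i\le b^i,\quad C^ix^i=y^i,\quad i=1,\dots,m,\\
& \sum_{i=1}^m D^iy^i=d,
\end{aligned}\tag{1}$$

in which $(Q^i,c^i,A^i,b^i,C^i)$ is known only to agent $i$.

Bitlislioğlu and Jones [2] solve (1) by a PDIP method in which a central agent assembles each Newton step from reduced Hessians $P^i$ and gradients $q^i$. They treat path following, Mehrotra's predictor-corrector scheme [11], and a decentralized scheme in which every agent selects its own non-uniform perturbation of the complementarity conditions. They remark that the local data are partially hidden, since they are never transmitted. Privacy also motivates the related method of [12]. We ask which part is hidden, and whether an agent can hide more through its choice of perturbations.

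There is a natural guess. Problem (1) depends on an agent only through its reduced cost, the least cost at which it can deliver a given output. A proximal method that exchanges only outputs and prices can reveal nothing else. For an agent with zero cost and a scalar output, the reduced cost describes an interval, however complicated the local polytope is. We will show that the PDIP messages reveal the polytope itself, including its dimension and its redundant constraints.

The closest earlier work known to us is that of Farokhi, Shames, Rabbat and Johansson [8]. They reconstruct a quadratic utility from the iterates of gradient methods, including a barrier variant, and discuss random step-sizes as a defense. Their eavesdropper observes the decision vector. Other attacks recover loads in distributed optimal power flow [5], training data in decentralized gradient descent [6], and a cost predictor from optimal decisions [7]. Weeraddana et al. [16] measure privacy by the set of data consistent with the messages. In a different setting, Yang [17] studies what a scalar learning curve identifies about a quadratic network. In our problem the decision vector is never observed, and its dimension, the constraint matrix and the cost are all unknown. We know of no earlier identifiability theorem or reconstruction algorithm for this situation.

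Our results hold for every *connected* agent, meaning one with no subproblem detached from the outputs, and for almost every initial choice of slacks and multipliers. The matrices need not be generic, so box constraints and sparse models are included.

- With exact messages and restarts, polynomially many runs of three steps yield the local problem. The perturbation rule may be any unknown deterministic rule, and the steps may be arbitrarily close to the ordinary ones (Theorem 1).
- Suppose the rule is known and semialgebraic, and the problem and starting iterate belong to a known $r$-dimensional semialgebraic family. Then the exact messages of a single run of $3(r+1)$ slightly randomized steps identify the problem almost surely (Theorem 2).
- For rational data, one run of three specially chosen steps yields the problem in polynomial time from polynomially many bits. This holds even for secret random perturbations of bounded size (Theorem 3).

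All three rest on one observation. As a function of two consecutive steps, the reduced Hessian takes the form $0/0$ wherever a slack and its multiplier vanish together. A winding number separates these points from all other singularities, and their positions give the sensitivities of the individual slacks.

## II. Preliminaries

We fix one agent and drop its superscript. It has $n$ variables and $N$ constraints $a_j^Tx\le b_j$, where $a_j^T$ is row $j$ of $A$.

*Assumption 1:* $Q$ is symmetric positive semidefinite, $A$ has full column rank and no zero row, and $C$ has full row rank.

*Assumption 2:* The agent is connected. That is, there is no decomposition $\mathbb R^n=X\oplus X'$ with $X'\ne\{0\}$ such that $X$ and $X'$ are $Q$-orthogonal, $C$ vanishes on $X'$, and every row of $A$ vanishes on $X$ or on $X'$.

The rank condition on $A$ holds whenever the local feasible set is nonempty and compact. If Assumption 2 fails, the variables in $X'$ form a separate problem with no bearing on the outputs. We return to this case in Section III-F.

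Two local problems are *equivalent* if one is obtained from the other by permuting the constraints, scaling them by positive numbers, and substituting $x=T\tilde x+x_0$ with $T$ invertible and $Cx_0=0$. Constants in the cost are ignored. These operations leave $P$ and $q$ unchanged when the iterates and perturbations are transformed accordingly. Reconstruction up to equivalence is therefore the most that can be asked.

### A. Coordinated Newton step

We recall the step of [2]. The local iterate is $(x,y,s,\lambda,\mu)$, with slacks $s>0$ and multipliers $\lambda>0$. It need not be feasible. With $S=\operatorname{diag}(s)$ and $\Lambda=\operatorname{diag}(\lambda)$, the local Newton equations are

$$\begin{aligned}
Q(x+\Delta x)+c+A^T(\lambda+\Delta\lambda)+C^T(\mu+\Delta\mu)&=0,\\
A(x+\Delta x)+s+\Delta s&=b,\\
C(x+\Delta x)&=y+\Delta y,\\
\Lambda\Delta s+S\Delta\lambda&=\Lambda S(\xi-\mathbf 1),
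\end{aligned}\tag{2}$$

where $\xi\in\mathbb R^N$ is the perturbation. They have a unique solution for each $\Delta y$. Elimination gives

$$\mu+\Delta\mu=D^T\gamma-q-P\Delta y,\qquad P=(CR^{-1}C^T)^{-1},\qquad R=Q+A^TS^{-1}\Lambda A.\tag{3}$$

Here $\gamma$ is the multiplier of the coupling constraint, and (3) defines $q$.

A step has two stages.

1. The central agent announces $\gamma$ and any other parameters. The agent fixes $\xi$ and sends $(P,q)$. The predictor exchange of Mehrotra's scheme belongs to this stage.
2. The central agent sends $\Delta y$ and then a step-size $t\in(0,1]$ that keeps $(s,\lambda)$ positive. The agent moves by $t$ times the solution of (2).

The central agent knows $y$ and $N$. We will use only the matrices $P$, including the one sent after the last step of a run, and the vectors $q$. A perturbation rule is *deterministic* if $\xi$ is a fixed function of the local problem, the starting iterate and what the agent has received during the run.

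### B. Decisions of the central agent

Fix a vector $e\neq0$ in the output space, with $e=1$ for a scalar output. Let $\Delta\bar y$ be a nominal direction, such as the one prescribed in [2]. The central agent sends

$$\Delta y=\Delta\bar y+(h/t)P^{-1}e,\tag{4}$$

and we call $z=(t,h)$ its *decision*. A decision is *admissible* if $t\in(0,1]$ and the new $(s,\lambda)$ is positive. Ordinary steps have $h=0$. The announced parameters and nominal directions are taken to be functions of the earlier decisions of the run.

### C. Rational interpolation

Let $Y'/Y$ be a rational function of at most four variables, with $\deg Y,\deg Y'\le\kappa$. Given its values on a grid with more than $2\kappa$ points per axis, linear algebra yields a nonzero pair $(Z',Z)$ of polynomials of degree at most $\kappa$ with $Z'=ZY'/Y$ on the grid. Then $Z'Y-ZY'$ vanishes identically, so the function has been found.

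Grid points in the zero set of a nonzero polynomial of degree $\kappa'$ may be omitted, provided there are more than $2\kappa+\kappa'$ points per axis. If $Y(0)\ne0$, the Taylor coefficients up to total degree $2\kappa$ determine the function in the same way. We refer to all these operations as interpolation.

## III. Reconstruction of the Local Problem

### A. Sensitivities and regular starting points

Put $g=C^Te$. For a pair $p=(s,\lambda)\in\mathbb R^{2N}$, not necessarily positive, consider

$$\begin{bmatrix}Q&-A^T\Lambda\\ A&S\end{bmatrix}\begin{bmatrix}v\\ u\end{bmatrix}=\begin{bmatrix}g\\0\end{bmatrix}.\tag{5}$$

Let $U(p)$ be the determinant of the matrix. Where $U(p)\ne0$, write $v(p),u(p)$ for the solution and put $\pi(p)=g^Tv(p)$. By Cramer's rule,

$$\pi=V/U,\qquad u_j=U_j/U$$

for polynomials $V$ and $U_j$. Both $U$ and $V$ are linear in each $(s_j,\lambda_j)$. The polynomial $U_j$ does not involve $(s_j,\lambda_j)$ and is linear in each of the other pairs.

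If $p>0$, then $U=\det S\det R>0$ and $v=R^{-1}g$. Hence the central agent observes

$$Cv=P^{-1}e,\qquad \pi=e^TP^{-1}e.$$

Adding $P^{-1}e$ to $\Delta y$ adds $(v,Su,-\Lambda u)$ to $(\Delta x,\Delta s,\Delta\lambda)$. Thus $u_j$ is the relative sensitivity of slack $j$. Define

$$\Phi_h(p)=\big(s+hSu(p),\ \lambda-h\Lambda u(p)\big).$$

The decision $z=(t,h)$ takes $p$ to

$$p(z)=\Phi_h(p)+t\,\Delta\bar p,\tag{6}$$

where $\Delta\bar p$ is the value of $(\Delta s,\Delta\lambda)$ for $\Delta y=\Delta\bar y$. The perturbation enters only through $\Delta\bar p$, which is fixed before $z$ is chosen. In particular, $p(z)$ is affine in $z$.

We call a positive pair $p$, with $u=u(p)$, *regular* if the following conditions hold.

- **(R1)** $U(\Phi_h(p))$ has degree $N$ in $h$ and is coprime to $V(\Phi_h(p))$.
- **(R2)** The numbers $u_1^2,\dots,u_N^2$ are nonzero and distinct.
- **(R3)** For every $j$, both $U$ and $U_j$ are nonzero at $\Phi_{-1/u_j}(p)$.

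*Lemma 1:* Under Assumptions 1 and 2, for almost every $e$ there is a nonzero polynomial $\Psi$ of degree $N^{O(1)}$ such that a positive pair $p$ is regular if and only if $\Psi(p)\ne0$. For a scalar output this holds with $e=1$.

*Proof:* Condition (R1) states that a leading coefficient and a resultant are nonzero. So all three conditions state that certain rational functions of $p$, of polynomial degree, are nonzero. We obtain $\Psi$ by multiplying these functions and clearing denominators with powers of $U(p)$ and of the $U_j(p)$. It remains to show that none of the functions vanishes identically.

For $w>0$ let $R_w=Q+A^T\operatorname{diag}(w)A$. Let $J$ be the set of $j$ for which $a_j^TR_w^{-1}C^T$ is not identically zero in $w$. We first show that $J$ contains every index.

Let $X$ be the span of the columns of all the matrices $R_w^{-1}C^T$. Differentiation in $w_j$ shows that the columns of $R_w^{-1}a_j\,a_j^TR_w^{-1}C^T$ lie in $X$. Fix $w$ such that $a_j^TR_w^{-1}C^T\neq0$ for all $j\in J$. Then $R_w^{-1}a_j\in X$ for $j\in J$. Let $X'$ be the $R_w$-orthogonal complement of $X$. The matrix $C$ and the rows in $J$ vanish on $X'$, and the other rows vanish on $X$. Consequently $X$ and $X'$ are also $Q$-orthogonal. Assumption 2 gives $X=\mathbb R^n$. Since no row is zero, $J$ contains every index.

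For almost every $e$, and for $e=1$ in the scalar case, we can therefore fix $w>0$ with

$$\delta_j:=-a_j^TR_w^{-1}g\ne0\ \ \text{for all } j,\qquad \det\big(Q-A^T\operatorname{diag}(w)A\big)\ne0.$$

The determinant is a nonzero polynomial in $w$, because the matrix is negative definite for large $w$.

Given $\rho\in\mathbb R^N$ without zero entries, take $s_j=\delta_j/\rho_j$ and $\lambda_j=w_js_j$. Positivity is not needed to show that a rational function is nonzero. For this pair $u=\rho$, which settles (R2).

Define
$$\tilde U(\theta)=U\big(\mathbf 1+\theta,\ \operatorname{diag}(w)(\mathbf 1-\theta)\big),$$
and define $\tilde V$ and $\tilde U_j$ likewise. Up to nonzero factors independent of $h$, the values of $U,V,U_j$ at $\Phi_h(p)$ are those of $\tilde U,\tilde V,\tilde U_j$ at $h\rho$.

The coefficient of $\theta_1\cdots\theta_N$ in $\tilde U$ is $\det(Q-A^T\operatorname{diag}(w)A)$, so $\tilde U(h\rho)$ has degree $N$. Both $\tilde U$ and $\tilde V$ have degree at most one in each $\theta_j$. If they had a common factor involving $\theta_j$, their quotient would be independent of $\theta_j$. But the derivative of $\tilde V/\tilde U$ in $\theta_j$ at $0$ is $2w_j\delta_j^2\ne0$. Hence they are coprime. Their common complex zeros form a set of dimension at most $N-2$ that does not contain $0$. For almost every real $\rho$, the complex line spanned by $\rho$ avoids this set. This settles (R1).

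For (R3), let $\rho_i/\rho_j\to0$ for all $i\ne j$. The point $-\rho/\rho_j$ tends to minus the $j$th unit vector, where

$$\tilde U=2w_j\,a_j^TR_w^{-1}a_j\,\det R_w\neq0,\qquad \tilde U_j=\tilde U_j(0)=\delta_j\det R_w\ne0.$$

The first value follows from the matrix determinant lemma. ∎

From now on $e$ is chosen as in Lemma 1. Almost every starting pair is then regular, whatever $b$ and $c$ are.

There is also a version for locally feasible starts, which satisfy $y=Cx$ and
$$(b,c)=(Ax+s,\ -Qx-A^T\lambda-C^T\mu).$$
The right side is a surjective linear function of $(x,s,\lambda,\mu)$. By Fubini's theorem, for almost every $(b,c)$, almost every locally feasible start is regular.

The identity in the next lemma is a form of Tellegen's theorem [15].

*Lemma 2:* If $U(p)U(p')\ne0$, then

$$\pi(p)-\pi(p')=\sum_{j=1}^N u_j(p)\,u_j(p')\,(s_j\lambda'_j-s'_j\lambda_j).\tag{7}$$

If Assumption 1 holds and $p>0$ satisfies (R1), then the $N$ functions $h\mapsto u_j(\Phi_h(p))$ are linearly independent, and the vectors $v(\Phi_h(p))$ span $\mathbb R^n$.

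*Proof:* Marking the quantities at $p'$ by primes, we have

$$g^Tv-g^Tv'=v^T(Qv'-A^T\Lambda'u')-v'^T(Qv-A^T\Lambda u).$$

Substituting $Av=-Su$ and $Av'=-S'u'$ gives (7).

Write $U(h)$ for $U(\Phi_h(p))$, and similarly for the other quantities. Identity (7) gives

$$\frac{V(h)U(h')-V(h')U(h)}{h-h'}=2\sum_j s_j\lambda_ju_j(0)\,U_j(h)U_j(h').$$

The $N\times N$ coefficient matrix of the left side is the Bézout matrix. It is nonsingular for coprime polynomials of maximal degree $N$ [10, Ch. 13]. The polynomials $U_j(h)$ have degree less than $N$, so they must be linearly independent. Finally, (5) gives

$$R\,\big(v(h)-v(0)\big)=-2h\,A^T\Lambda\operatorname{diag}(u(0))\,u(h).$$

Nonsingularity of the Bézout matrix also forces $u_j(0)\neq0$ for all $j$. Since the vectors $u(h)$ with $h\neq0$ span $\mathbb R^N$ and $A^T$ is onto, the $v(h)$ span $\mathbb R^n$. ∎

### B. Reading the sensitivities from winding numbers

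For a loop in $\mathbb C\setminus\{0\}$, let $\operatorname{wind}$ denote its winding number about $0$. The next proof uses the half-plane property of determinants, which is familiar from passive networks [4].

*Lemma 3:* Under Assumption 1, along any loop of real pairs on which $U+\mathrm iV\ne0$,

$$\operatorname{wind}(U+\mathrm iV)=-\sum_{j=1}^N\operatorname{wind}(s_j+\mathrm i\lambda_j).$$

*Proof:* The polynomial $U+\mathrm iV$ is the determinant in (5) with $Q$ replaced by $Q+\mathrm igg^T$. If $(s_j,\lambda_j)=(0,0)$, a column vanishes, so this does not happen on the loop.

Deform the loop by

$$s^\epsilon=s-\mathrm i\epsilon\lambda,\qquad \lambda^\epsilon=\lambda+\mathrm i\epsilon s,\qquad 0\le\epsilon\le1.$$

For $\epsilon>0$ we have $s_j^\epsilon\ne0$, and the determinant equals

$$\Big(\prod_j s_j^\epsilon\Big)\det\Big(Q+\mathrm igg^T+\sum_j\frac{\lambda_j^\epsilon}{s_j^\epsilon}a_ja_j^T\Big),\qquad \operatorname{Im}\frac{\lambda_j^\epsilon}{s_j^\epsilon}=\frac{\epsilon(s_j^2+\lambda_j^2)}{|s_j^\epsilon|^2}>0.$$

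This complex symmetric matrix has positive definite imaginary part, so it is nonsingular. The winding number is therefore independent of $\epsilon$. At $\epsilon=1$ every ratio equals $\mathrm i$, and the determinant is a constant multiple of $\prod_j(s_j-\mathrm i\lambda_j)$. ∎

For a positive pair $p$, consider the rational function

$$F_p(h,k)=\pi\big(\Phi_k(\Phi_h(p))\big),$$

which is analytic at the origin. Write it in lowest terms as $\hat V/\hat U$, with real polynomials. Let $\Omega$ be the set of real $(h,k)$ such that $h$ is not a pole of $F_p(\cdot,0)$.

The polynomials $\hat U$ and $\hat V$ have finitely many common zeros. To a common zero $(h,k)\in\Omega$ with $hk\ne0$ we assign the *charge*

$$-\operatorname{sign}(hk)\,\operatorname{wind}(\hat U+\mathrm i\hat V),$$

where the winding number is taken along a small counterclockwise circle around the point. The following two tests can be carried out from $F_p$ alone.

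- **(T1)** In lowest terms, $F_p(\cdot,0)$ has a denominator of degree $N$.
- **(T2)** Exactly $N$ points have charge $+1$.

*Lemma 4:* Let Assumption 1 hold and let $p>0$. If both tests succeed, then the values of $-1/h$ at the points of charge $+1$ are $u_1(p),\dots,u_N(p)$, in some order. If $p$ is regular, both tests succeed.

*Proof:* Since $F_p(h,0)=\pi(\Phi_h(p))$, test (T1) is equivalent to (R1). Assume that it holds. Then $\Omega$ is the set where $U(\Phi_h(p))\ne0$, and $p(h,k):=\Phi_k(\Phi_h(p))$ is smooth on $\Omega$.

The functions $U(p(h,k))$ and $V(p(h,k))$ are polynomials in $k$ of degree at most $N$, with coefficients in $\mathbb R(h)$. By (R1), their resultant is nonzero at $h=0$. They are therefore coprime over $\mathbb R(h)$, as are $\hat U$ and $\hat V$. Hence

$$(U+\mathrm iV)(p(h,k))=\varphi(h)\,(\hat U+\mathrm i\hat V)(h,k)$$

for a real rational function $\varphi$. It has no pole on $\Omega$, because the left side is finite there and $\hat U,\hat V$ cannot both vanish on a line $h=\text{const}$. It has no zero on $\Omega$, because $U(p(h,0))\ne0$. Lemma 3 can thus be used to compute the charges.

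With $u_j=u_j(p)$ and $u_j'=u_j(\Phi_h(p))$, the $j$th slack and multiplier of $p(h,k)$ are

$$s_j(1+hu_j)(1+ku'_j),\qquad \lambda_j(1-hu_j)(1-ku'_j).\tag{8}$$

They vanish together at no more than two points of $\Omega$:

$$\text{first kind: } h=-1/u_j,\ k=1/u'_j;\qquad\quad \text{second kind: } h=1/u_j,\ k=-1/u'_j.$$

The Jacobian determinant of (8) with respect to $(h,k)$ is $4s_j\lambda_j/(hk)$ at a zero of the first kind. It is $-4s_j\lambda_j/(hk)$ at a zero of the second kind. By Lemma 3, the charge of a point is the number of indices with a zero of the first kind there, minus the number with a zero of the second kind.

Each index has at most one zero of the first kind. If $N$ points have charge $+1$, these points must therefore be exactly the zeros of the first kind, one for each index. This proves the first claim.

If $p$ is regular, (R3) shows that all $N$ zeros of the first kind exist in $\Omega$. By (R2), the $2N$ numbers $\pm1/u_j$ are distinct, so no two zeros coincide. Hence (T2) holds. ∎

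### C. Reconstruction with restarts

*Theorem 1:* Let Assumptions 1 and 2 hold, and let the starting pair be regular. Suppose that the agent uses an arbitrary, unknown, deterministic perturbation rule, sends exact messages, and can be restarted from its starting iterate. Then the central agent can compute a problem equivalent to $(Q,c,A,b,C)$ from $N^{O(1)}$ runs of three steps. Each decision can be confined to any prescribed open box of admissible decisions, which may depend on the earlier decisions of the run. The computation takes $N^{O(1)}$ arithmetic operations, comparisons and extractions of real roots of univariate polynomials.

*Proof:* Let $p$ be the starting pair, and let $p(z)$ be as in (6).

*Step 1: removing the perturbations.* Fix the first two decisions $z$ and $(t_2,h_2)$, and let $p_2$ be the resulting pair. By (6), the value of $\pi$ after the third step is a rational function of $(t_3,h_3)$, of degree at most $N$ and analytic at the origin. We interpolate it from a grid of third decisions and set $t_3=0$. This gives the function $k\mapsto\pi(\Phi_k(p_2))$.

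With $z$ still fixed, $p_2$ is affine in $(t_2,h_2)$. So $\pi(\Phi_k(p_2))$ is a rational function of $(t_2,h_2,k)$, of degree at most $N(N+1)$ and analytic at the origin. We interpolate it from a grid of second decisions and set $t_2=0$. This gives $F_{p(z)}$. No smoothness of the rule is needed, because each perturbation is fixed before the decision being varied.

*Step 2: the sensitivities.* Repeat Step 1 on a grid of first decisions, and write $u_j(z)=u_j(p(z))$. Wherever both tests succeed, Lemma 4 gives the polynomial

$$\chi(\zeta,z)=\prod_{j=1}^N\big(\zeta-u_j(z)\big).$$

The tests can fail only where $\Psi(p(z))=0$. This polynomial in $z$ is nonzero because $p(0)=p$ is regular. The coefficients of $\chi$ are rational in $z$, of degree at most $N^2$, so a grid of polynomial size determines them.

By (R2), $\chi(\cdot,0)$ has $N$ simple nonzero roots. We number the constraints according to these roots. Newton iteration on power series [9] gives the Taylor expansion of each $u_j(z)$ up to total degree $2N$. Interpolation then gives the rational functions $u_j(z)$. We also interpolate $\pi(p(z))$.

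*Step 3: the slacks and multipliers.* Scale the constraints so that $s=\mathbf 1$ at the start. This changes neither $u$ nor $P$. With $u_j=u_j(0)$ and unknown $\lambda_j,\alpha_j,\beta_j$, equation (6) reads

$$s_j(z)=1+t\alpha_j+hu_j,\qquad \lambda_j(z)=\lambda_j(1+t\beta_j-hu_j).$$

Identity (7) becomes

$$\pi(p(z))-\pi(p(z'))=\sum_j u_j(z)u_j(z')\,\omega_j(z,z'),\tag{9}$$

where

$$\omega_j=\lambda_j(\alpha_j-\beta_j)(t-t')+2\lambda_ju_j(h-h')+\lambda_ju_j(\alpha_j+\beta_j)(ht'-h't).$$

After clearing denominators, (9) is a linear system for the three coefficients of each $\omega_j$.

We claim that its solution is unique. Suppose that forms $\omega_j$ of this type make the right side of (9) vanish. For two points $z^0+\tau z^1$ and $z^0+\tau'z^1$ of a line, $\omega_j=\nu_j(\tau-\tau')$ with a constant $\nu_j$. If the $u_j(z)$ are linearly independent on the line, all $\nu_j$ must vanish. By Lemma 2, they are independent on the line $t=0$, and hence on all nearby lines. So each $\omega_j$ vanishes on an open set of $(z,z')$ and is zero.

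The coefficients determine $\lambda_j,\alpha_j,\beta_j$. Thus $s(z)$ and $\lambda(z)$ are known.

*Step 4: the matrices.* Write $v(z)=v(p(z))$. At each first decision of the grid, (5) gives

$$Av(z)=-S(z)u(z),\qquad Cv(z)=P(z)^{-1}e,\qquad Qv(z)=C^Te+A^T\Lambda(z)u(z).\tag{10}$$

These vectors $v(z)$ span $\mathbb R^n$. Indeed, a linear functional that annihilates them annihilates $v(z)$ identically by interpolation, and is then zero by Lemma 2.

Since $A$ is injective, the known vectors $S(z)u(z)$ have rank $n$. Choose $n$ independent ones and use the corresponding $v(z)$ as the coordinate basis. The three equations (10) give, in turn, the columns of $A$, $C$ and $Q$.

*Step 5: the vectors.* Evaluate $s(z)$ and $\lambda(z)$ at $z=(1,0)$, whether or not this decision is admissible, and call the results $s^+$ and $\lambda^+$. Using the first messages, put

$$y^+=y+\Delta\bar y,\qquad \mu^+=D^T\gamma-q-P\Delta\bar y.$$

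By (2) and (3), some $x^+$ satisfies

$$Cx^+=y^+,\qquad b=Ax^++s^+,\qquad c=-Qx^+-A^T\lambda^+-C^T\mu^+.$$

Any solution of $Cx^+=y^+$ may be used here, since translation by an element of $\ker C$ is an equivalence.

All grids and linear systems have polynomial size. The common zeros and winding numbers in Lemma 4 are computed in polynomially many operations, using resultants and Cauchy indices along isolating rectangles [1]. ∎

The procedure certifies its own answer, as the next statement makes precise.

*Corollary 1:* Let one agent satisfy the hypotheses of Theorem 1. Let a second agent satisfy Assumption 1, with the same $N$, the same initial $y$ and a deterministic rule. Suppose that, given the same announcements, directions and step-sizes, both send the same $(P,q)$ for a nonempty open set of decision triples admissible for both. Then their problems are equivalent.

*Proof:* Run the procedure in a product of boxes contained in the open set. Regularity was used only to ensure three facts:

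- the tests succeed at all grid points outside a curve of polynomial degree;
- $\chi(\cdot,0)$ has simple nonzero roots;
- (R1) holds at the start.

The first two are properties of the messages. So is the third, since it states that $\pi(p(z))$ restricted to $t=0$ has a reduced denominator of degree $N$. The procedure is therefore valid for both agents, and it returns the same problem for both. ∎

### D. Identification from one run

We now remove the restarts. Let $\Theta$ be a semialgebraic set of dimension $r$ whose members consist of a local problem and a starting iterate. All members satisfy Assumption 1 and have the same $N$ and the same initial $y$. The set represents the prior knowledge of the central agent. With no further knowledge $r=O(N^2)$, because $\dim y\le n\le N$.

A member is *consistent* with a run if, given the announcements, directions and step-sizes of that run, it keeps $(s,\lambda)$ positive and returns the observed $(P,q)$.

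*Theorem 2:* Suppose that the true agent belongs to $\Theta$, satisfies Assumption 2, and starts at a regular pair. Let $\xi$ be a known semialgebraic function of the local problem, the iterate and the announced parameters. Let the announcements and nominal directions be semialgebraic functions of the earlier decisions. Suppose that each decision is admissible and has a probability density on $\mathbb R^2$, conditionally on the past. Then, with probability one, every member of $\Theta$ that is consistent with the first $3(r+1)$ steps has a problem equivalent to the true one.

The three schemes of [2] are semialgebraic. The density condition is met by adding arbitrarily small continuous noise to the ordinary decisions, within the admissible set. The proof combines Corollary 1 with a dimension argument of the kind used by Sontag [14].

*Proof:* If the current pair is regular, then $\Psi(p(z))$ is a nonzero polynomial in $z$. Hence all pairs of the true run are regular with probability one.

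Divide the run into blocks of three steps, and condition on the decisions before a block. Let $\Theta'$ be the set of members that are consistent so far and are not equivalent to the true problem. It is semialgebraic. Suppose that it is nonempty, of dimension $r'$.

Let $Z\subset\Theta'\times\mathbb R^6$ be the semialgebraic set of members and admissible decision triples for which the member remains consistent through the block. Apply Corollary 1 to the iterates at the beginning of the block. It shows that every fiber of $Z$ over $\Theta'$ has empty interior, and thus dimension at most five.

By the fiber dimension formula, a consequence of semialgebraic triviality [3, Thm. 9.3.2], $\dim Z\le r'+5$. By the same formula, the triples whose fiber has dimension $r'$ form a set of dimension at most five. This set has probability zero.

Each block therefore lowers the dimension of $\Theta'$ almost surely, where the empty set has dimension $-1$. After $r+1$ blocks the set is empty. ∎

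### E. Secret perturbations and finite precision

An agent that draws fresh random perturbations cannot be replayed, and its rule cannot be simulated. This does not protect it from a central agent that departs from the nominal directions.

*Theorem 3:* Let Assumptions 1 and 2 hold, and let the starting pair be regular. Suppose that the local data, the starting iterate, $e$ and the first perturbation are rational, with total encoding length at most a known bound $L$. Let the next two perturbations be arbitrary vectors with entries of modulus at most $2^L$. All perturbations may be secret and random. If the agent solves (2) exactly, then a central agent that is free to choose $\gamma$, $\Delta y$ and admissible step-sizes can compute an equivalent problem from one run of three steps. It reads $L^{O(1)}$ bits of each message and uses $L^{O(1)}$ bit operations.

*Proof:* Take $\gamma=0$ and $\Delta\bar y=0$. The first $(P,q)$ is rational, of polynomial length. A rational number with denominator at most $B$ is found in polynomial time from an approximation with error below $1/(2B^2)$, by continued fractions [13, Ch. 6]. So the first $(P,q)$ is known exactly.

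Consider the vector-valued function

$$G(t,h,h',k)=C\,v\big(\Phi_k(\Phi_{h'}(p(t,h)))\big).$$

It gives $F_{p(z)}=e^TG(z,\cdot,\cdot)$ and $P(z)^{-1}e=G(z,0,0)$. Once $G$ is known, Steps 2–5 can therefore be run on a rational grid close enough to $z=0$ that $p(z)>0$. These steps have polynomial bit complexity. They involve linear algebra and real algebraic computations in a fixed number of variables [1], and all values passed between steps are rational of polynomial length. It remains to find $G$.

By Cramer's rule, each entry of $G$ is a quotient of integer polynomials of polynomial degree and coefficient length, with a denominator that is nonzero at the origin. Series division gives a known integer $\kappa=L^{O(1)}$ with two properties. The degrees are at most $\kappa$, and every Taylor coefficient of total degree $l$ has modulus and denominator at most $2^{\kappa(l+1)}$.

We use Kronecker substitution [9]. Put $K=2\kappa+1$ and

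$$(t,h,h',k)=\varepsilon^{K^3}\big(1,\ \varepsilon,\ \varepsilon^{K},\ \varepsilon^{K^2}\big),\qquad \varepsilon=2^{-c_0\kappa K},\tag{11}$$

where $c_0$ is a large absolute integer constant. A monomial with exponents $(i_0,i_1,i_2,i_3)$ and total degree $l$ becomes $\varepsilon$ raised to the power $lK^3+i_1+i_2K+i_3K^2$. For $l<K$ these powers are distinct and less than $K^4$. The terms with $l\ge K$ sum to at most $2^{O(\kappa K)}\varepsilon^{K^4}$ in modulus.

Suppose that the value of $G$ at (11) is known with error at most $\varepsilon^{K^4}$. Treat the monomials with $l<K$ in increasing order of their power of $\varepsilon$. Subtracting the terms already found and dividing by the current power gives the next coefficient with error $2^{O(\kappa K)}\varepsilon$. For large $c_0$ this is less than $2^{-2\kappa K-1}$, so continued fractions give the coefficient exactly. We obtain all coefficients up to total degree $2\kappa$, and interpolation gives $G$.

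To measure this value, the central agent makes the decisions $(t,h)$, $(\tau,h')$ and $(\tau,k)$ with a very small $\tau>0$. In the last two steps it forms (4) from an approximation of $P$ with error at most $\tau$.

On a ball of radius $2^{-L^{O(1)}}$ around the starting pair, all pairs are positive. On this ball $S^{-1}$, $R^{-1}$, $P$, $P^{-1}$, $u$, $v$ and their derivatives are bounded by $2^{L^{O(1)}}$. The same bound holds for $\Delta\bar p$, since the perturbations are bounded and each step multiplies the residuals of the first three equations of (2) by one minus the step-size.

For large enough $\kappa$ and small enough $\tau$, the three steps thus stay in this ball and are admissible. By (6), the last two differ from $\Phi_{h'}$ and $\Phi_k$ by at most $2^{L^{O(1)}}\tau$. The final $P^{-1}e$, computed from a reading of accuracy $\tau$, differs from the value of $G$ at (11) by a bound of the same form. A choice $\tau=2^{-L^{O(1)}}$ makes this error at most $\varepsilon^{K^4}$. ∎

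### F. What remains hidden

Suppose that Assumption 2 fails. Splitting off detached subproblems leaves a connected agent. System (2) splits in the same way, so $P$ and $q$ are those of the connected part, run with its own entries of $\xi$. The detached part influences them only through the choice of those entries.

Theorem 1 allows an arbitrary deterministic rule, so it recovers the connected part from any start that is regular for that part. The number of its constraints need not be known beforehand. It is the degree of the reduced denominator of $\pi(p(z))$ at $t=0$.

The exceptional starting points cannot be dispensed with. Consider the connected agent

$$\min\ \theta x_2^2\quad\text{s. t.}\quad \pm x_1\pm x_2\le1,\quad y=x_1,$$

with $\theta\ge0$. Use path following with a uniform complementarity target, from an iterate that is symmetric under $x_2\mapsto-x_2$. Then $R$ is diagonal and $\Delta x_2=0$ at every step, whatever decisions are made. No message depends on $\theta$, although the problems with $\theta=0$ and $\theta>0$ are not equivalent. In particular, identifiability does not follow from counting messages and parameters.

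### G. Conclusion

For a connected convex linear or quadratic agent and almost every starting point, the messages of a coordinated PDIP method determine the whole local problem up to equivalence, in each of the three settings considered. Choosing the complementarity perturbations privately does not prevent reconstruction in the settings of Theorems 1 and 3.

These results concern exact messages or messages of polynomial precision. Theorem 2 gives identifiability without an efficient algorithm, and Theorem 3 uses very long directions with very short step-sizes, which an agent could refuse. We have not shown that reconstruction is stable in ordinary floating-point arithmetic. How much the messages reveal at a fixed precision remains open.
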